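\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Cs}{C_{\rm sum}}

\begin{document}
\title{Exact Message Elimination in $M\times N$ Gaussian Interference Networks under a Priced SINR Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An $M\times N$ interference network carries $M(2^N-1)$ messages, one from each transmitter to each non-empty set of receivers. For the Gaussian network with any numbers of antennas, we give a sufficient condition under which all but one of the messages of a transmitter can be dropped with no loss in sum capacity. One receiver must hear that transmitter with an SINR more than twice its SNR at every other receiver. In this SINR, the power of each interferer is replaced by the reciprocal of its marginal price of power, which must be positive. The proof uses no formula for the capacity, and a version holds for weighted sums of the rates. The factor 2 cannot be replaced by any number below 1. We deduce explicit conditions under which one message per transmitter is exactly optimal for weakly coupled single-antenna cells, for circulant networks, and for MIMO networks with one dominant receiver. For the symmetric $2\times2$ network, the resulting region strictly contains the noisy interference region at every SNR.
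\end{abstract}

\section{Introduction}
Carleial's interference network (IN) \cite{carleial} has $M$ transmitters, $N$ receivers, and a separate message from each transmitter to each non-empty set of receivers. Keeping only some of these messages gives the multiple access channel (MAC), the interference channel (IC), the $X$ channel or a cellular uplink. Sridhar and Bhashyam \cite{SB} asked which messages are needed to maximize the sum rate. They answered this for the $2\times2$ Gaussian IN within a rate region of Han--Kobayashi type \cite{HK} with Gaussian codebooks, and found that no transmitter needs two private messages. They also pointed out that the whole rate region matters for flow optimization in half-duplex relay networks.

An answer within such a region need not hold for the capacity. Interference alignment profits from additional messages \cite{CJ,NM}, and Gaussian Han--Kobayashi coding can miss the sum capacity even of the IC \cite{HKcounter}.

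The exact results known to us eliminate messages by computing the sum capacity. Huang, Cadambe and Jafar \cite{HCJ} did this for the $X$ channel in the noisy interference region of \cite{AV,MK,SKC}. There are similar results for the two-user MIMO $X$ channel \cite{PBmimo} and the many-to-one $X$ channel \cite{PBC}. Other results are approximate. Geng, Sun and Jafar \cite{GSJ} gave conditions under which cross messages add at most a constant to the sum capacity of a $K$-user IC. For mixed interference, Praneeth Kumar and Bhashyam \cite{PB} bounded the gap to the MAC sum rate, and found an error in a claim of exact optimality in the conference version of \cite{SB}. Since few networks have a known sum capacity, it is desirable to eliminate messages without computing it.

This paper contains the following results. (1) For any Gaussian IN and any weighted sum rate, we give an SINR condition, with interferers charged according to positive prices of power, under which a receiver can decode all the messages of a transmitter at no cost (Theorem~\ref{th:main}). (2) We bound the prices and obtain explicit regions in which one message per transmitter achieves the sum capacity (Theorems~\ref{th:cell}--\ref{th:mac}). (3) We show that the constant in the condition is within 3 dB of the best possible (Theorem~\ref{th:tight}).

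The proof has two steps. First, a nearly optimal code must be nearly subgaussian, in the entropic sense of \cite{BG}. Otherwise a transmitter could give up a little rate, recenter its codebook and save a lot of power. Second, every code that is decodable in Gaussian noise is also decodable in subgaussian noise with less than half the variance parameter.

Both steps have relatives. Good point-to-point codes have concentration properties, which are derived from the known optimal output distribution \cite{PV}. Random Gaussian codebooks tolerate non-Gaussian noise \cite{lapidoth}, whereas we must handle arbitrary codebooks. Our second step is in the spirit of the subgaussian comparison theorem of Talagrand and van Handel (see \cite{HST}), which has an unspecified universal constant. To obtain the constant 2 we use a second sample from the posterior, as in the Nishimori identities, and an innovations coupling of the kind used for Gaussian width in \cite{eldan}.

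\section{Gaussian Interference Network (GIN)}
Receiver $k$ observes
\begin{equation}
Y_k=\sum_{j=1}^M H_{kj}X_j+Z_k,\qquad k=1,\dots,N,
\end{equation}
where the $H_{kj}$ are fixed real matrices and $Z_k\sim\mathcal N(0,\Id)$ is independent over time. With single antennas we write $h_{kj}$. Logarithms are natural, and $C(x)=\frac12\log(1+x)$.

A message $m=(j,S)$ is sent by transmitter $j$ and must be decoded by every receiver in its audience $S_m=S$. The messages $W_m$ are independent and uniform, and $W^j$ denotes all those of transmitter $j$. Let $\cC$ be the closure of the set of pairs $(R,P)$ such that the rates $R=(R_m)$ are achievable, with vanishing average error probability, at the average powers $P=(P_j)$. This set is convex.

Fix weights $w_m\ge0$ such that $\bar w_j=\max_S w_{(j,S)}>0$ for each $j$. For $\pi\in(0,\infty)^M$, define
\begin{align*}
C_w(P)&=\max\{w\cdot R:(R,P)\in\cC\},\\
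\Gamma&=\sup\{w\cdot R-\tfrac12\pi\cdot P:(R,P)\in\cC\}.
\end{align*}
The number $\Gamma$ is finite because rates grow only logarithmically with power. The sum capacity $\Cs$ is $C_w$ with all weights equal to 1. We call $\pi$ a \emph{price vector} of a concave function $f$ at $P$ if
\[
f(P')\le f(P)+\tfrac12\pi\cdot(P'-P)\quad\text{for all }P'\ge0 .
\]
For example, the price of $C(P)$ is $1/(1+P)$.

\section{Message Elimination}
Let $\cA$ be a set of transmitters, and give each $i\in\cA$ a \emph{home receiver} $k(i)$. Define $\cC^\cA$, $C_w^\cA$ and $\Gamma^\cA$ as above, with the added requirement that $k(i)$ decode every message of transmitter $i$, for each $i\in\cA$. Clearly $\cC^\cA\subseteq\cC$.

Transmitters with the same home will be decoded in the order of their indices, and any numbering may be used. The interferers that remain for $i\in\cA$ are
\[
J_i=\{j\ne i\}\setminus\{j\in\cA: j<i,\ k(j)=k(i)\}.
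\]
With $k=k(i)$, put
\begin{equation}
v_j=\frac{\bar w_j}{\pi_j},\qquad
\Sigma_i=\Id+\sum_{j\in J_i}v_jH_{kj}H_{kj}^T .
\end{equation}
We say that the \emph{priced SINR condition} holds if, for every $i\in\cA$,
\begin{equation}
H_{ki}^T\Sigma_i^{-1}H_{ki}\succeq\sigma^2H_{li}^TH_{li}\quad\text{for all }l\ne k
\label{cond}
\end{equation}
with some $\sigma^2>2$. When $\Sigma_i=\Id$, we also allow $\sigma^2=1$. With single antennas it suffices that
\begin{equation}
\frac{h_{ki}^2}{1+\sum_{j\in J_i}v_jh_{kj}^2}>2h_{li}^2\quad\text{for all }l\ne k .
\label{scond}
\end{equation}

\begin{theorem}\label{th:main}
Let $\pi\in(0,\infty)^M$, and suppose that the priced SINR condition holds.
\begin{enumerate}
\item $\Gamma^\cA=\Gamma$, and every $(R,P)\in\cC$ that attains $\Gamma$ belongs to $\cC^\cA$.
\item If $\pi$ is a price vector at $P$ of either $C_w$ or $C_w^\cA$, then $C_w(P)=C_w^\cA(P)$.
\item If, in addition to the hypothesis of 2), all weights equal 1, then $\Cs(P)$ is achieved with each $i\in\cA$ sending only its private message to $k(i)$.
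\end{enumerate}
\end{theorem}
\begin{IEEEproof}
The proof is given in Appendix~\ref{app:main}.
\end{IEEEproof}

When energy has a given cost, statement 1) can be checked directly from $w$, $\pi$ and the channel. Under a power constraint, lower bounds on the prices are enough, since increasing $\pi_j$ only makes (\ref{cond}) easier to satisfy. Such bounds come from ways of using extra power, so they need no converse.

\section{Sum Capacity of the GIN}
From now on, all weights equal 1 and all power constraints are positive. Table~\ref{tab} lists the explicit single-antenna results, in the notation of the subsections below.

\begin{table}[h]
\caption{Messages that achieve the sum capacity}
\label{tab}
\centering
\begin{tabular}{|l|c|l|}
\hline
\bfseries Network&\bfseries Condition&\bfseries Messages\\\hline
Cells of size $\le d$&$\gamma ds\le1/3$&one per transmitter\\\hline
Circulant $K\times K$&$2g^2(1+\gamma s\nu)<1$&$K$ direct\\\hline
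Symmetric $2\times2$&$h(1+h^2P)\le0.6$&2 direct\\\cline{2-3}
&$(1+P)/h\le0.6$&2 cross\\\hline
Mixed $2\times2$&$2b^2(1+s)<1$&2 (MAC)\\\cline{2-3}
&$b^2s(1-b^2/a^2)^3>1$&at least 3 needed\\\hline
\end{tabular}
\end{table}

\subsection{Weakly Coupled Cells}
Consider single antennas, and let
\[
s_l=1+\sum_jh_{lj}^2P_j,\qquad
p_j=\max_kh_{kj}^2-\sum_lh_{lj}^2\Bigl(1-\frac1{s_l}\Bigr).
\]

\begin{theorem}\label{th:cell}
\begin{enumerate}
\item Suppose that $p_j>0$ for all $j$, and that (\ref{scond}) holds for all $i\in\cA$ with $v_j=1/p_j$. Then $\Cs(P)$ is achieved with each $i\in\cA$ sending only its private message to $k(i)$.
\item Let every transmitter $j$ have a home with $h_{k(j)j}\ne0$, and let each receiver be the home of at most $d$ transmitters. Put $s=\max_ls_l$ and $a_{lj}=h_{lj}^2/h_{k(j)j}^2$. Suppose that
\[
\sum_{l\ne k(j)}a_{lj}\le\gamma\ \ \text{for all }j,\qquad
\sum_{j:k(j)\ne l}a_{lj}\le\gamma\ \ \text{for all }l .
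\]
If $\gamma ds\le1/3$, then the $M$ private messages to the home receivers achieve $\Cs(P)$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
The proof is given in Appendix~\ref{app:cell}.
\end{IEEEproof}

The condition in 2) does not involve the number of cells. Under it, the GIN has exactly the sum capacity of its cellular uplink, although we know no formula for that capacity.

\subsection{Low and Strong Interference}
A better price bound is available for symmetric networks, and it allows interference far above the noise level. Call a single-antenna $K\times K$ network \emph{circulant} if $h_{kk}=1$, $h_{kj}$ depends only on $k-j$ modulo $K$, and all powers equal $P$. Put
\[
g=\max_{j\ne1}|h_{1j}|,\quad \gamma=\sum_{j\ne1}h_{1j}^2,\quad \nu=1+\gamma P,\quad s=\nu+P .
\]

\begin{theorem}\label{th:circ}
If a circulant GIN satisfies $2g^2(1+\gamma s\nu)<1$, then its sum capacity equals that of the $K$-user IC formed by its direct messages.
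\end{theorem}
\begin{IEEEproof}
The proof is given in Appendix~\ref{app:circ}.
\end{IEEEproof}

Take $K=2$ with cross gain $h>0$, and let $u=h(1+h^2P)$. Since $h\le u$,
\[
2g^2(1+\gamma s\nu)=2(u^2+h^2u^2+h^2-hu)\le2(u^2+u^4).
\]
Hence the two direct messages suffice whenever $u\le0.6$. As $h\to0$, the admissible range of $u$ extends to $1/\sqrt2$. The noisy interference condition of \cite{HCJ} is $u\le1/2$.

For $h>1$, rescaling the inputs and exchanging the receivers gives the network with cross gain $1/h$ and power $h^2P$, as observed in \cite{SB}. The two cross messages therefore suffice whenever $(1+P)/h\le0.6$.

\subsection{Mixed Interference}
If all transmitters have the same home, the reduced network is a MAC and its prices are known. We allow any numbers of antennas, with $H_{1j}\ne0$. Let $\Sigma^*$ maximize the determinant among the matrices $\Id+\sum_jH_{1j}K_jH_{1j}^T$ with $K_j\succeq0$ and $\operatorname{tr}K_j\le P_j$.

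\begin{theorem}\label{th:mac}
Let receiver 1 be the home of every transmitter, and let $\pi_j$ be the largest eigenvalue of $H_{1j}^T(\Sigma^*)^{-1}H_{1j}$. If the priced SINR condition holds, then $\Cs(P)=\frac12\log\det\Sigma^*$.
\end{theorem}
\begin{IEEEproof}
The proof is given in Appendix~\ref{app:mac}.
\end{IEEEproof}

If each $H_{1j}$ has full column rank, this gives the sum capacity for all sufficiently small channel matrices to the other receivers.

After rescaling and renumbering, a $2\times2$ network with the mixed interference of \cite{SB} takes the form
\begin{equation}
Y_1=X_1+X_2+Z_1,\quad Y_2=bX_1+aX_2+Z_2,
\label{mixed}
\end{equation}
with $0\le b\le a\le1$. Let $s=1+P_1+P_2$. Then $v_1=v_2=s$, and Theorem~\ref{th:mac} shows that the MAC at receiver 1 is optimal if $2b^2(1+s)<1$. In the other direction we have the following.

\begin{theorem}\label{th:tight}
In the network (\ref{mixed}), let $0<b<a\le1$ and $P_1,P_2>0$. If $b^2s(1-b^2/a^2)^3>1$, then $\Cs(P)>C(P_1+P_2)$.
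\end{theorem}
\begin{IEEEproof}
The proof, in Appendix~\ref{app:tight}, is an entropic version of compute-and-forward \cite{NG,ZG}.
\end{IEEEproof}

At least three messages are then needed. Indeed, given two messages, either both are addressed only to receiver 2 or receiver 1 can decode both. In each case their sum rate is at most $C(P_1+P_2)$.

Theorem~\ref{th:tight} limits possible improvements of Theorem~\ref{th:main} in two ways.
\begin{enumerate}
\item The factor 2 in (\ref{scond}) cannot be replaced by any $c\in(0,1)$. To see this, take $a=1/2$ and let $b\to0$ with $b^2s$ fixed in $(1,1/c)$.
\item The number $v_j$ cannot be replaced by the actual power $P_j$, however large the factor. To see this, take $P_2=1$, $a=2b$ small, and $P_1$ large.
\end{enumerate}

\section{Conclusions}
Messages can be eliminated from a Gaussian interference network exactly, without knowing its capacity. Under the priced SINR condition, a home receiver can decode everything its transmitters send at no loss in the weighted sum rate. For the sum rate, each of these transmitters then needs one message. The condition is only sufficient, and it says nothing when a price is zero. Its best constant lies between 1 and 2, and we have not determined it.

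\appendices
\section{Proof of Theorem \ref{th:main}}\label{app:main}
In the appendices, $X_j$, $Y_k$ and $Z_k$ denote blocks of $n$ channel uses, and the channel matrices act on each use separately. The letter $Z$ denotes a standard Gaussian vector independent of everything else.

\subsection{A coding lemma}
The first lemma is a form of Marton coding. We use the binning argument of \cite{YAG}.

\begin{lemma}\label{lem:bin}
Consider any finite family of messages $m$, each with a transmitter and an audience $S_m$. Let $U_m$ be finite-valued random variables such that the groups belonging to different transmitters are independent, and let $X_j$ be a function of the $j$th group. Order each group, and let $U_{<m}$ denote the variables that precede $U_m$ in its group. Suppose that $H(U_m|Y_k)\le\Omega$ for all $m$ and all $k\in S_m$. Then
\[
R_m=\tfrac1n\bigl[H(U_m|U_{<m})-\Omega\bigr]^+,\qquad P_j=\tfrac1n\E\|X_j\|^2
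\]
lies in the closure of the set of achievable pairs.
\end{lemma}
\begin{IEEEproof}
Take $L$ independent copies of all the variables, and a small $\delta>0$. For each $m$ with $R_m>0$, bin the sequences $U_m^L$ at random into two indices $F_m$ and $G_m$, of $L(\Omega+\delta)$ and $L(nR_m-2\delta)$ nats.

Together the two indices have $L(H(U_m|U_{<m})-\delta)$ nats. By the leftover hash lemma, they are asymptotically uniform and independent of $U_{<m}^L$, on average over the binning. By induction on $m$, the joint law of all the indices is within $o(1)$ of uniform in total variation. By the Slepian--Wolf theorem, each $k\in S_m$ recovers $U_m^L$, and hence $G_m$, from $(F_m,Y_k^L)$ with probability $1-o(1)$. Also, with probability $1-o(1)$, transmitter $j$ uses energy at most $Ln(P_j+\delta)$.

Now let the indices be exactly uniform and independent. Regard $G_m$ as the message and $F_m$ as known to all nodes. Each transmitter draws its sequences from their conditional law given its own indices (arbitrarily, if that law is undefined). This changes the joint law of all variables by $o(1)$ in total variation. We can therefore fix the binning, the $F_m$ and the randomness of the encoders so that a decoding error or excess energy has probability $o(1)$. Replace codewords of excess energy by zero, and let $\delta\to0$.
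\end{IEEEproof}

\subsection{Nearly optimal codes are nearly subgaussian}
For a code of length $n$ for the GIN, define
\begin{align*}
\Omega&=\sum_m\sum_{k\in S_m}H(W_m|Y_k),\\
\Delta&=n\Gamma-\sum_mw_m\bigl(H(W_m)-\Omega\bigr)+\tfrac12\sum_j\pi_j\E\|X_j\|^2 .
\end{align*}

\begin{lemma}\label{lem:sub}
For every $j$ and every finite-valued $A$ jointly distributed with $W^j$,
\[
\frac1{v_j}\E\bigl\|\E[X_j|A]\bigr\|^2\le2I(A;W^j)+\frac{2\Delta}{\bar w_j}.
\]
In particular, $\Delta\ge0$.
\end{lemma}
\begin{IEEEproof}
The claim involves only the law of $(A,W^j)$, so we may take this pair to be independent of the other messages and of the noise. Condition on $A=a$, and let transmitter $j$ send $X_j-\E[X_j|A=a]$. The transmitters remain independent, and the recentering shifts each output by a constant. Lemma~\ref{lem:bin} applies to the conditional law of the messages, with
\[
\Omega_a=\sum_m\sum_{k\in S_m}H(W_m|Y_k,A=a).
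\]
The resulting pair lies in $\cC$, so it satisfies $w\cdot R-\frac12\pi\cdot P\le\Gamma$.

Average this inequality over $a$. The mean of $\Omega_a$ is at most $\Omega$, and the mean energy of transmitter $j$ has decreased by $\E\|\E[X_j|A]\|^2$. Thus
\begin{multline*}
\sum_mw_m\bigl(H(W_m|W_{<m},A)-\Omega\bigr)-\tfrac12\sum_i\pi_i\E\|X_i\|^2\\
+\tfrac12\pi_j\E\bigl\|\E[X_j|A]\bigr\|^2\le n\Gamma .
\end{multline*}
We have $H(W_m|W_{<m},A)=H(W_m)-I(W_m;A|W_{<m})$. These mutual informations vanish for the other transmitters, and sum to $I(A;W^j)$ for transmitter $j$. Hence
\[
\tfrac12\pi_j\E\bigl\|\E[X_j|A]\bigr\|^2\le\bar w_jI(A;W^j)+\Delta .
\]
Dividing by $\bar w_j/2$ gives the claim, and a constant $A$ gives $\Delta\ge0$.
\end{IEEEproof}

\subsection{Decoding in subgaussian noise}
\begin{lemma}\label{lem:dec}
Let $W$ be uniform on a finite set, let $V$ be a function of $W$, and let $X=x(W)$ be a vector. Let $T$ be a square-integrable vector, independent of $W$, such that
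\begin{equation}
\E\bigl\|\E[T|A]\bigr\|^2\le2I(A;T)+2\eta
\label{subg}
\end{equation}
for every finite-valued $A$ jointly distributed with $T$. If $H(W|X+\sigma Z,V)\le\Omega$ for some $\sigma>\sqrt2$, then
\[
H(W|X+T,V)\le\frac{3\sigma^2\Omega+4\eta}{2\sigma^2-4}.
\]
\end{lemma}
\begin{IEEEproof}
Let $Y=X+T$, and let $W'$ be a conditionally independent copy of $W$ given $(Y,V)$. Then $W'$ has the same value of $V$ as $W$, and $(W',Y)$ has the same law as $(W,Y)$. Put
\[
D=x(W')-x(W),\quad \mu=\tfrac12\E\|D\|^2,\quad \theta=H(W'|W).
\]
Since $H(W|Y,V)=H(W'|Y,V,W)\le\theta$, it is enough to bound $\theta$.

\emph{Upper bound on $\mu$:} The identity $\E\|Y-x(W)\|^2=\E\|Y-x(W')\|^2$ reads $\E\|T\|^2=\E\|T-D\|^2$. Therefore $\mu=\E\langle D,T\rangle$. Take $A=(W,W')$. Since $T$ is independent of $W$,
\[
I(A;T)=I(W';T|W)\le\theta .
\]
As $D$ is a function of $A$, the Cauchy--Schwarz inequality and (\ref{subg}) give $\mu^2\le2\mu\cdot2(\theta+\eta)$. Hence
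\begin{equation}
\mu\le4(\theta+\eta).
\label{up}
\end{equation}

\emph{Lower bound on $\mu$:} Given $V$, the message is uniform. By Bayes' rule,
\[
H(W|X+\sigma Z,V)=\E\log\sum_{\omega}
e^{\langle x(\omega)-X,Z\rangle/\sigma-\|x(\omega)-X\|^2/(2\sigma^2)},
\]
where $\omega$ runs over the messages with the same value of $V$ as $W$. Here $Z$ may be replaced by any standard Gaussian vector $B$ that is independent of $W$, even if $B$ depends on $W'$. Keeping only the term $\omega=W'$ gives
\begin{equation}
\frac{\E\langle D,B\rangle}{\sigma}\le\frac{\mu}{\sigma^2}+\Omega .
\label{hub}
\end{equation}

We now choose $B$. Let $\beta_t$ be a standard Brownian motion independent of $(W,W')$, and let $O_t=tD/\sigma+\beta_t$. Let $\mathcal F_t$ be generated by $W$ and $(O_r)_{r\le t}$, and put $\hat D_t=\E[D|\mathcal F_t]$. The vector $D$ is bounded. By the innovations theorem \cite{FKK},
\[
B_t=O_t-\frac1\sigma\int_0^t\hat D_r\,dr
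=\beta_t+\frac1\sigma\int_0^t(D-\hat D_r)\,dr
\]
is a standard Brownian motion for $(\mathcal F_t)$. So $B=B_1$ is standard Gaussian and independent of $W$. Moreover,
\[
\frac{\E\langle D,B\rangle}{\sigma}
=\frac1{\sigma^2}\int_0^1\E\|D-\hat D_r\|^2dr
=2I(W';O_1|W),
\]
where the last step is Duncan's formula \cite{duncan}, applied conditionally on $W$.

The pair $(W,O_1)$ determines $V$ and $x(W')+\sigma\beta_1$, and $W'$ is uniform. The hypothesis therefore gives $H(W'|O_1,W)\le\Omega$, so that $I(W';O_1|W)\ge\theta-\Omega$. By (\ref{hub}),
\begin{equation}
\mu\ge\sigma^2(2\theta-3\Omega).
\label{low}
\end{equation}
Combining (\ref{up}) and (\ref{low}) gives $(2\sigma^2-4)\theta\le3\sigma^2\Omega+4\eta$.
\end{IEEEproof}

\subsection{Completion of the proof}
Fix a code, a transmitter $i\in\cA$ and $k=k(i)$. Let $V$ consist of the messages of $i$ whose audience contains $k$. Put
\[
X=\Sigma_i^{-1/2}H_{ki}X_i,\qquad
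T=\Sigma_i^{-1/2}\Bigl(Z_k+\sum_{j\in J_i}H_{kj}X_j\Bigr).
\]
Then $T$ is independent of $W^i$. We check the other hypotheses of Lemma~\ref{lem:dec}, with $W=W^i$.

By (\ref{cond}), for each $l\ne k$ there is a matrix $L$ of operator norm at most 1 such that $H_{li}=\sigma^{-1}L\Sigma_i^{-1/2}H_{ki}$. So, as channels from $W^i$, both $H_{li}X_i+Z_l$ and $Y_l$ are degraded versions of $X+\sigma Z$. Every message of $i$ outside $V$ has some $l\ne k$ in its audience. Therefore
\begin{equation}
H(W^i|X+\sigma Z,V)\le\Omega .
\label{gdec}
\end{equation}

To check (\ref{subg}), we may assume that $A$ is generated from $T$ alone. The block matrix with blocks $\Sigma_i^{-1/2}$ and $\sqrt{v_j}\,\Sigma_i^{-1/2}H_{kj}$, $j\in J_i$, placed side by side, has orthonormal rows. Hence
\[
\E\|\E[T|A]\|^2\le\E\|\E[Z_k|A]\|^2+\sum_{j\in J_i}\frac{\E\|\E[X_j|A]\|^2}{v_j}.
\]
A law with mean $z$ has relative entropy at least $\|z\|^2/2$ from the standard Gaussian law, so the first term is at most $2I(A;Z_k)$. Lemma~\ref{lem:sub} bounds the others. By independence,
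\[
I(A;Z_k)+\sum_{j\in J_i}I(A;W^j)\le I\bigl(A;Z_k,(W^j)_{j\in J_i}\bigr)=I(A;T).
\]
Thus (\ref{subg}) holds with $\eta=\Delta\sum_j1/\bar w_j$.

In what follows, $c_1$ and $c_2$ are constants that do not depend on the code or on $n$. Lemma~\ref{lem:dec} gives
\[
H(W^i|X+T,V)\le c_1(\Omega+\Delta).
\]
If $\Sigma_i=\Id$ and $\sigma=1$, then $T=Z_k$ and the same bound follows directly from (\ref{gdec}). Now $H(V|Y_k)\le\Omega$. Also, $X+T$ is a function of $Y_k$ and of the messages of the earlier transmitters with home $k$. Induction on $i$ gives
\begin{equation}
H(W^i|Y_{k(i)})\le c_2(\Omega+\Delta)\quad\text{for all }i\in\cA .
\label{final}
\end{equation}

Let $(R,P)\in\cC$ and $\epsilon=\Gamma-w\cdot R+\frac12\pi\cdot P$. Along a sequence of codes approaching $(R,P)$, Fano's inequality gives $\Omega=o(n)$, and so $\Delta\le n\epsilon+o(n)$. Apply Lemma~\ref{lem:bin} to these codes with the enlarged audiences, using (\ref{final}). It follows that the rates $[R_m-c_2\epsilon]^+$ with the powers $P$ form a point of $\cC^\cA$. Letting $\epsilon\to0$ gives $\Gamma^\cA=\Gamma$, and the case $\epsilon=0$ completes the proof of 1).

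If $\pi$ is a price vector of $C_w$ at $P$, then a rate vector attaining $C_w(P)$ has $\epsilon=0$, so $C_w^\cA(P)=C_w(P)$. If $\pi$ is a price vector of $C_w^\cA$ at $P$, then
\[
C_w(P)\le\Gamma+\tfrac12\pi\cdot P=\Gamma^\cA+\tfrac12\pi\cdot P=C_w^\cA(P).
\]
This proves 2). For 3), merge all the messages of each $i\in\cA$ into one private message for $k(i)$.

\section{Proof of Theorem \ref{th:cell}}\label{app:cell}
We use a standard consequence of the MAC coding theorem \cite{EK}. Let $U_{kj}$ be independent auxiliary variables, let $X_j$ be a function of $(U_{kj})_k$, and let $\E\|X_j\|^2\le nP_j$. Independent random codebooks over blocks of $n$ channel uses, with each receiver treating the unwanted codewords as noise, give
\begin{equation}
n\Cs(P)\ge\sum_kI(U_{k1},\dots,U_{kM};Y_k).
\label{ml}
\end{equation}

Take codes approaching $\Cs(P)$. We may assume that all messages are private, by addressing each one to a single member of its audience. Let $U_l$ denote the messages for receiver $l$. Fix $j$ and $k$. Let transmitter $j$ add an independent $G\sim\mathcal N(0,\delta\Id)$ to its codeword, and include $G$ in $U_{kj}$. The outputs become $Y_l'=Y_l+h_{lj}G$.

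The term of receiver $k$ in (\ref{ml}) is $I(U_k;Y_k)+I(G;Y_k')$. For $l\ne k$, the chain rule gives
\[
I(U_l;Y_l')=I(U_l;Y_l)+I(G;Y_l')-I(G;Y_l'|U_l).
\]
Gaussian noise is the worst noise for a Gaussian input, so $I(G;Y_l')\ge nC(h_{lj}^2\delta/s_l)-o(n)$ for every $l$. Also $I(G;Y_l'|U_l)\le nC(h_{lj}^2\delta)$. Hence raising $P_j$ by $\delta$ raises $\Cs$ by at least
\[
\sum_lC(h_{lj}^2\delta/s_l)-\sum_{l\ne k}C(h_{lj}^2\delta).
\]
The concave function $\Cs$ has a price vector $\pi$ at the interior point $P$. Letting $\delta\to0$ shows that, for every $k$,
\begin{equation}
\pi_j\ge\sum_l\frac{h_{lj}^2}{s_l}-\sum_{l\ne k}h_{lj}^2 .
\label{price}
\end{equation}
The maximum of the right side over $k$ is $p_j$. Statement 1) now follows from Theorem~\ref{th:main}.

For 2), taking $k=k(j)$ on the right side of (\ref{price}) gives $p_j\ge h_{k(j)j}^2(1-\gamma s)/s>0$. With $v_j=1/p_j$ and $k=k(i)$, we obtain
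\[
\sum_{j\in J_i}v_jh_{kj}^2\le\frac{(d-1+\gamma)s}{1-\gamma s}.
\]
Since $h_{li}^2\le\gamma h_{ki}^2$ for $l\ne k$, condition (\ref{scond}) follows from
\[
2\gamma+\frac{2\gamma s(d-1+\gamma)}{1-\gamma s}<1 .
\]
We have $\gamma s\le1/(3d)$, and $\gamma<1/(3d)$ because $s>1$. So the left side is strictly less than
\[
\frac2{3d}+\frac{2(d-1+1/(3d))}{3d-1}=\frac{2d}{3d-1}\le1 .
\]

\section{Proof of Theorem \ref{th:circ}}\label{app:circ}
Take $k(i)=i$ for all $i$, so that $\Cs^\cA$ is the sum capacity of the IC. This function of the powers is concave and invariant under cyclic shifts. By averaging over the shifts, it has a price vector of the form $(\pi,\dots,\pi)$ at $(P,\dots,P)$.

Take IC codes approaching this sum capacity. Let $0<\delta<1$, and let $G_1,\dots,G_K$ be independent $\mathcal N(0,\frac{\delta}{1+\gamma}\Id)$ vectors. Let transmitter $j$ send $(X_j+G_j)/\sqrt{1-\delta}$. After multiplying by $\sqrt{1-\delta}$, receiver $k$ observes
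\[
Y_k'=\sum_jh_{kj}X_j+\Bigl(\sum_jh_{kj}G_j+\sqrt{1-\delta}\,Z_k\Bigr).
\]
The term in parentheses is standard Gaussian and independent of the $X_j$, so $I(X_k;Y_k')=I(X_k;Y_k)$. Once $X_k$ is removed, $G_k$ is seen in independent noise of power at most $\nu+o(1)$. Hence
\[
I(G_k;Y_k'|X_k)\ge nC\Bigl(\frac{\delta}{(1+\gamma)\nu}\Bigr)-o(n).
\]
The scheme behind (\ref{ml}), with direct messages only, thus gains $\delta/(2(1+\gamma)\nu)+O(\delta^2)$ per user. The new power of each user is
\[
\frac{P+\delta/(1+\gamma)}{1-\delta}=P+\frac{\delta s}{1+\gamma}+O(\delta^2).
\]
Letting $\delta\to0$ gives $\pi\ge1/(s\nu)$. The left side of (\ref{scond}) is therefore at least $1/(1+\gamma s\nu)$, which exceeds $2g^2$. Theorem~\ref{th:main} applies.

\section{Proof of Theorem \ref{th:mac}}\label{app:mac}
Here $\Cs^\cA$ is the sum capacity of the Gaussian vector MAC at receiver 1, so $\Cs^\cA(P)=\frac12\log\det\Sigma^*$ \cite{EK}. Let $K_j^*$ be optimal covariances, and put $\Phi_j=H_{1j}^T(\Sigma^*)^{-1}H_{1j}$. By first-order optimality, $K_j^*$ maximizes $\operatorname{tr}(\Phi_jK_j)$ under the power constraint. Hence $\operatorname{tr}(\Phi_jK_j^*)=\pi_jP_j$.

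For any covariances with $\operatorname{tr}K_j\le P_j'$, concavity of $\log\det$ gives
\begin{align*}
&\log\det\Bigl(\Id+\sum_jH_{1j}K_jH_{1j}^T\Bigr)-\log\det\Sigma^*\\
&\qquad\le\sum_j\operatorname{tr}\bigl(\Phi_j(K_j-K_j^*)\bigr)\le\sum_j\pi_j(P_j'-P_j).
\end{align*}
So $\pi$ is a positive price vector of $\Cs^\cA$ at $P$, and Theorem~\ref{th:main} applies.

\section{Proof of Theorem \ref{th:tight}}\label{app:tight}
On the segment $P_1+P_2=s-1$, the function $\Cs-C(s-1)$ is concave and non-negative. It is therefore enough to show that it is positive at one point.

\emph{Choice of powers:} Put
\begin{gather*}
\ell=b^2/a^2,\quad c=\ell(1-\ell),\quad p=(1-c)s,\quad t=cp,\\
p_1=\ell p,\quad p_2=(1-\ell)p,\quad r=cs-1,\quad \rho=r+b^{-2}.
\end{gather*}
The hypothesis gives $cs\ge\ell(1-\ell)^3s>a^{-2}\ge1$, so $r>0$. It also gives $p_2-(1+r)=(1-\ell)^3s>b^{-2}$, so $\rho<p_2$. Note that $p_1+p_2+r=s-1$ and $1/t=1/p_1+1/p_2$.

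Let $A_1,A_2,B$ be independent vectors with i.i.d.\ centered Gaussian entries of variances $p_1,p_2,r$. Put $X_1=A_1+B$, $X_2=A_2$ and $A_0=A_1+A_2$. The conditional variances per coordinate are
\begin{align*}
\operatorname{Var}(A_0|Y_1)&=p(1+r)/s=t,\\
t_1=\operatorname{Var}(A_1|Y_2,A_2)&=(1/p_1+1/\rho)^{-1}<t,\\
t_2=\operatorname{Var}(A_2|Y_2)&=\Bigl(\frac1{p_2}+\frac1{\ell(p_1+\rho)}\Bigr)^{-1}<t .
\end{align*}
Both inequalities use $\rho<p_2$. Let $q=\max(t_1,t_2)$, and write $\phi(u)=\frac n2\log(2\pi eu)$, where $\pi$ now has its usual meaning.

\emph{A random lattice:} By Siegel's theorem \cite{siegel}, for $n\ge2$ there is a random lattice $\Lambda\subset\mathbb R^n$ of covolume $e^{\phi(q)}$ such that
\[
\E\sum_{\lambda\in\Lambda\setminus\{0\}}f(\lambda)=e^{-\phi(q)}\int f
\]
for every integrable $f\ge0$. Let $G\sim\mathcal N(0,u\Id)$ have density $f$. Then $h(G\bmod\Lambda)=-\E_G\log\sum_\lambda f(G+\lambda)$, and Jensen's inequality gives
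\begin{align}
\E_\Lambda h(G\bmod\Lambda)&\ge-\E\log\bigl(f(G)+e^{-\phi(q)}\bigr)\notag\\
&\ge\phi(\min(u,q))-o(n).
\label{fold}
\end{align}
The last step holds because $-\log f(G)$ has mean $\phi(u)$ and variance $n/2$. All quantities below are averaged over $\Lambda$.

\emph{The sum rate:} Let $Q_i=A_i\bmod\Lambda$ for $i=0,1,2$, and let $Q=(Q_1,Q_2)$. Given $Q$, the vectors $A_1,A_2,B$ remain independent. Apply (\ref{ml}) to their conditional law, with $B$ intended for receiver 1 and $A_1,A_2$ for receiver 2. Averaging and using the concavity of $\Cs$, we get
\begin{equation}
n\Cs(p_1+r,p_2)\ge I(A_1,A_2;Y_2|Q)+I(B;Y_1|Q).
\label{two}
\end{equation}

For the first term, $h(Q)\le2\phi(q)$, while (\ref{fold}) gives
\begin{align*}
h(Q|Y_2)&\ge h(Q_2|Y_2)+h(Q_1|Y_2,A_2)\\
&\ge\phi(t_2)+\phi(t_1)-o(n).
\end{align*}
Also $I(A_1,A_2;Y_2)=\phi(p_1)+\phi(p_2)-\phi(t_1)-\phi(t_2)$. Subtracting $I(Q;Y_2)$ from this gives
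\[
I(A_1,A_2;Y_2|Q)\ge\phi(p_1)+\phi(p_2)-2\phi(q)-o(n).
\]

For the second term, $B$ is independent of $Q$, and $Q$ determines $Q_0$. Reduction modulo $\Lambda$ does not increase entropy. Using (\ref{fold}) with $u=t>q$, we obtain
\begin{align*}
I(B;Y_1|Q)&\ge I(B;Y_1)+h(Q_0|Y_1)-h(Q_0|Y_1,B)\\
&\ge I(B;Y_1)+\phi(q)-h(A_0|Y_1,B)-o(n)\\
&=nC(s-1)+\phi(q)-\phi(p)-o(n).
\end{align*}
Since $p_1p_2/p=t$, inequality (\ref{two}) gives, as $n\to\infty$,
\[
\Cs(p_1+r,p_2)\ge C(s-1)+\tfrac12\log(t/q)>C(s-1).
\]

\end{document}
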